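# The smoothing Newton method with a fixed parameter for monotone variational inequalities: the role of boxes and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Chen, Qi and Sun combines the Jacobian of a smoothed equation with the residual of the original one, so its fixed points are exact solutions for every value of the smoothing parameter. We ask on which feasible sets the parameter may be kept fixed. For monotone problems we construct a Lyapunov function whenever the Jacobians of the projection and of its smoothing commute. On boxes and symmetric cones, with smoothing of Chen–Harker–Kanzow–Smale type and any fixed parameter, a damped method then converges from every starting point for every solvable variational inequality with a monotone $C^1$ mapping. Conversely, suppose that a smoothing has symmetric Jacobians with eigenvalues in $(0,1)$ and makes the solution of every strongly monotone affine problem stable. If the feasible set is a polyhedron with interior and the smoothing is real analytic, the set is a rotated box. If it is a proper cone and the smoothing comes from a logarithmically homogeneous barrier, the cone is symmetric.

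## 1. Introduction

Consider a nonempty closed convex set $X\subseteq\mathbb R^n$ with Euclidean projection $\Pi$, and $C^1$ mappings $p,q:\mathbb R^n\to\mathbb R^n$. The general variational inequality asks for $x$ with
$$q(x)\in X,\qquad \langle p(x),v-q(x)\rangle\ge0\quad\text{for all }v\in X.\tag{1.1}$$
The ordinary variational inequality is the case $q(x)=x$. The solutions of (1.1) are the zeros of
$$F(x)=q(x)-\Pi(q(x)-p(x)).$$
Replacing $\Pi$ by a smooth approximation with error $O(\varepsilon)$ gives a smooth function $f(\cdot,\varepsilon)$. The smoothing Newton method [1], [17] is
$$x^{k+1}=x^k-t_kf_x(x^k,\varepsilon_k)^{-1}F(x^k).\tag{1.2}$$

Chen, Qi and Sun [1] proved global and superlinear convergence of (1.2) under boundedness of a level set and nonsingularity conditions, and applied the result to boxes. They drive $\varepsilon_k$ to zero. So do the Jacobian smoothing method of Kanzow and Pieper [12], the method of Qi, Sun and Zhou [18], and the recent polynomial path-following method of Dai, Diao, Liu and Zhang [5].

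When the right-hand side of the Newton equation is smoothed, a fixed parameter leaves a bias. In (1.2) the right-hand side is the true residual, and there is no bias to remove. This suggests the following question.

*For which sets $X$, and which smoothings of $\Pi$, does (1.2) solve monotone problems with $\varepsilon_k$ held constant?*

The local theory of splitting methods [2] does not answer it. That theory requires $F-f$ to have a small Lipschitz constant, whereas smoothing makes only the values of $F-f$ small. We obtain the following answers.

- A sufficient condition, for problems satisfying a boundedness assumption, is that the Jacobians of $\Pi$ and of its smoothing commute. The whole sequence then converges, and the rate is linear under Lipschitz derivatives and an error bound.
- The usual smoothings on boxes and symmetric cones commute with the projection in this sense. For $q(x)=x$ and Chen–Harker–Kanzow–Smale (CHKS) smoothing, modified on unconstrained coordinates, the boundedness assumption follows from solvability alone.
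- On polyhedra, commutation is also necessary for stability, provided the Jacobian of the smoothing has its eigenvalues in $(0,1)$. If such a smoothing is analytic and $X$ is a polyhedron with interior other than a rotated box, then on some strongly monotone affine problem the iteration with small constant stepsize fails to converge from almost every starting point.
- Among proper cones, the symmetric cones are the only ones that have a stable barrier smoothing.

Several earlier results are related. Multiplier methods allow a fixed smoothing parameter, but they update separate multipliers and solve nonlinear subproblems [6]. Convergence of a Newton-type method under solvability alone was obtained in [23] through proximal regularization and projection steps.

The closest relatives of our Lyapunov function belong to two formal special cases of (1.2). One is the Douglas–Rachford method [14], see also He [11]. The other is the projection dynamics analysed with the regularized gap function [8], [25]. Thus (1.2) can also be read as a splitting method with a state-dependent metric. Standard variable metric analyses assume a summable control on the changes of metric [4], and we impose none. The use of a barrier-smoothed projection inside Douglas–Rachford splitting [16] differs from (1.2) because it smooths the equation being solved.

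Section 2 introduces the commutation property and the Lyapunov function. Section 3 gives the algorithm and its convergence analysis, and section 4 applies them to boxes and symmetric cones. Section 5 proves the converse results. Section 6 contains final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and
$$z(x)=q(x)-p(x),\qquad w(x)=q(x)+p(x).$$
The projection $\Pi$ is a firmly nonexpansive gradient mapping. Its Jacobian exists almost everywhere and is symmetric with eigenvalues in $[0,1]$ wherever it exists. We write $\partial_B\Pi(z)$ for the set of limits of $\Pi'(z_j)$ as $z_j\to z$.

## 2. Jacobian commutation property

Since the parameter is fixed, we omit it from the notation.

**Definition 2.1.** A *smoothing* of $\Pi$ is a $C^1$ mapping $h:\mathbb R^n\to\mathbb R^n$ such that $h'(z)$ is symmetric, $0\preceq h'(z)\preceq I$, and
$$\mu:=\sup_z\|h(z)-\Pi(z)\|<\infty .$$
It is *strict* if $0\prec h'(z)\prec I$ for all $z$. It has the *Jacobian commutation property*, or is *commuting*, if
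$$h'(z)\Pi'(z)=\Pi'(z)h'(z)\quad\text{for almost every }z.$$

Put $f(x)=q(x)-h(z(x))$. With $D=h'(z(x))$, the Newton matrix is $f'(x)=(I-D)q'(x)+Dp'(x)$.

**Assumption 1.** There is $\kappa\ge0$ such that
$$\langle q(x)-q(y),p(x)-p(y)\rangle\ge\kappa\|x-y\|^2\quad\text{for all }x,y.$$
If $\kappa=0$, then $h$ is strict and $w$ is a diffeomorphism of $\mathbb R^n$.

The condition on $w$ is automatic when $q(x)=x$ and $p$ is monotone. Assumption 1 is in force in this section and the next.

For two points $x,y$, let $\Delta$ denote the value at $x$ minus the value at $y$, and put
$$a=\Pi(z(x))-\Pi(z(y)),\qquad b=\Delta z-a.\tag{2.1}$$
Then $\langle a,b\rangle\ge0$, $\Delta q=\Delta F+a$ and $\Delta p=\Delta F-b$. Hence
$$\langle\Delta F,\Delta w\rangle=\|\Delta F\|^2+\langle\Delta q,\Delta p\rangle+\langle a,b\rangle\ge\|\Delta F\|^2.\tag{2.2}$$

**Lemma 2.1.** *For every $x$, the quadratic form*
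$$Q_x(d)=\langle q'(x)d,p'(x)d\rangle+\langle D\zeta,(I-D)\zeta\rangle,\qquad \zeta=z'(x)d,$$
*is positive definite, and $f'(x)$ is nonsingular.*

*Proof.* The first term is at least $\kappa\|d\|^2$ and the second is nonnegative. Suppose that $\kappa=0$ and $Q_x(d)=0$. Strictness gives $\zeta=0$, so $q'd=p'd$. The first term then gives $q'd=p'd=0$. Thus $w'd=0$ and $d=0$.

If $f'(x)d=-v$, then
$$q'd=D\zeta-v,\qquad p'd=-(I-D)\zeta-v,\tag{2.3}$$
and consequently
$$Q_x(d)=\|v\|^2+\langle v,(I-2D)\zeta\rangle.\tag{2.4}$$
In particular, $v=0$ implies $d=0$. ∎

From now until the end of section 3, $h$ is commuting. This property enters only through the next lemma.

**Lemma 2.2.** *There is a $C^1$ function $\Lambda:\mathbb R^n\to\mathbb R$ with*
$$\nabla\Lambda(z)=(I-h'(z))\Pi(z)+h'(z)(z-\Pi(z)).$$

*Proof.* The right side is $\Pi+h'^Tr$, where $r(z)=z-2\Pi(z)$ is Lipschitz. The term $\Pi$ is a gradient. Let $h_j$ be mollifications of $h$. The second derivatives of $h_j$ cancel in the curl of $h_j'^Tr$, which leaves
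$$\partial_k(h_j'^Tr)_i-\partial_i(h_j'^Tr)_k=(h_j'^Tr'-r'^Th_j')_{ik}.$$
As $j\to\infty$, we have $h_j'\to h'$ locally uniformly. The right side tends to $(h'r'-r'h')_{ik}$, which is zero almost everywhere. So the continuous field $h'^Tr$ has zero distributional curl on $\mathbb R^n$, and it is a gradient. ∎

Define
$$H(x)=\langle q(x),p(x)\rangle+\Lambda(z(x)),$$
$$E(x,y)=H(x)-H(y)-\langle w(y),f(x)-f(y)\rangle.\tag{2.5}$$
Neither function involves a solution of (1.1). For a box with componentwise smoothing, $\Lambda$ is a sum of one-dimensional integrals.

**Lemma 2.3.** *If $d=-f'(x)^{-1}F(x)$, then*
$$\frac{d}{dt}E(x+td,x)\Big|_{t=0}=\|F(x)\|^2-Q_x(d).$$

*Proof.* We have $\Pi(z)=q-F$ and $z-\Pi(z)=F-p$. By (2.3) with $v=F$,
$$\begin{aligned}H'(x)d&=\langle D\zeta-F,p\rangle-\langle q,(I-D)\zeta+F\rangle+\langle(I-D)(q-F)+D(F-p),\zeta\rangle\\&=-\langle w,F\rangle-\langle F,(I-2D)\zeta\rangle .\end{aligned}$$
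The required derivative is $H'(x)d+\langle w,F\rangle$. Now use (2.4). ∎

**Lemma 2.4.** *Let $F(y)=0$, and regard $a,b$ in (2.1) as functions of $z=z(x)$. Then*
$$E(x,y)=\langle\Delta q,\Delta p\rangle+\Lambda_y(z(x)),\tag{2.6}$$
*where $\Lambda_y(z(y))=0$ and $\nabla\Lambda_y(z)=(I-h'(z))a+h'(z)b$. Moreover,*
$$0\le\Lambda_y(z)\le\|z-z(y)\|^2,$$
*and $E(x,y)>0$ for $x\ne y$.*

*Proof.* By (2.5), $E(x,y)-\langle\Delta q,\Delta p\rangle$ equals
$$\Lambda(z)-\langle q(y),z\rangle+\langle w(y),h(z)\rangle$$
plus a constant, and it vanishes at $x=y$. Since $q(y)=\Pi(z(y))$ and $p(y)=\Pi(z(y))-z(y)$, its gradient in $z$ is as stated. The symmetry of $D=h'(z)$ gives
$$\langle\nabla\Lambda_y(z),z-z(y)\rangle=\langle a,(I-D)a\rangle+\langle b,Db\rangle+\langle a,b\rangle.\tag{2.7}$$
The right side lies between $0$ and $\|a+b\|^2$. Integration along the segment from $z(y)$ proves the two bounds. For strict $h$ it also shows that $\Lambda_y(z)>0$ when $z\ne z(y)$.

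The last assertion is clear if $\kappa>0$. If $\kappa=0$ and $E(x,y)=0$, then $\Delta z=0$ and $\langle\Delta q,\Delta p\rangle=0$. Hence $\Delta w=0$ and $x=y$. ∎

*Remark 2.1.* Two mappings that need not approximate $\Pi$ fit these formulas. For $h(z)=z/2$ we get $E(x,y)=\frac14\|\Delta w\|^2$, the distance used in [11], [14]. For $h=0$ and $q(x)=x$, the function $H$ is, up to a constant, $\frac12\|x\|^2$ plus the regularized gap function of [8]. Lyapunov functions of this second kind appear in [25].

## 3. A smoothing Newton method with fixed parameter

We abbreviate $F(x^k)$, $f(x^k)$, $w(x^k)$ by $F^k$, $f^k$, $w^k$.

**Algorithm 3.1.** *Choose $\beta,\sigma\in(0,1)$, $\gamma>0$ and $x^0\in\mathbb R^n$. Set $S_0=0$. For $k\ge0$:*

1. *Stop if $F^k=0$. Otherwise solve $f'(x^k)d^k=-F^k$ and put $Q_k=Q_{x^k}(d^k)$.*
2. *Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which*
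$$E(x^k+td^k,x^k)\le t\|F^k\|^2-\sigma tQ_k\tag{3.1}$$
*and*
$$\|f(x^k+td^k)-f^k+tF^k\|\le\frac{\gamma\,tQ_k}{(1+\|w^k\|)(1+S_k+tQ_k)}.\tag{3.2}$$
3. *Set $x^{k+1}=x^k+t_kd^k$ and $S_{k+1}=S_k+t_kQ_k$.*

In the analysis we suppose that the algorithm does not stop.

**Lemma 3.1.** *Let $C$ be compact and $\bar S,\delta>0$. There is $\tau\in(0,1]$ such that (3.1) and (3.2) hold whenever $x^k\in C$, $S_k\le\bar S$, $\|F^k\|\ge\delta$ and $0<t\le\tau$. If $p',q',h'$ are locally Lipschitz, then $\tau$ can be chosen independently of $\delta$.*

*Proof.* By Lemma 2.1, the quantities $Q_k$, $\|d^k\|^2$ and $\|F^k\|^2$ are bounded on $C$ and are within constant factors of one another. By Lemma 2.3, both tests hold once the first order Taylor remainders of $H$ and $f$ for the step $td^k$ are at most $ctQ_k$, where $c>0$ does not depend on $x^k$, $S_k$ or $\delta$. These remainders are $o(t)$ uniformly on $C$. In the Lipschitz case $H'$ and $f'$ are locally Lipschitz, so the remainders are $O(t^2Q_k)$. ∎

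In particular, the algorithm is well defined.

**Assumption 2.** There is a solution $x^*$ such that for every $\Gamma>0$ the set
$$L(\Gamma)=\{x:\ E(x,x^*)\le\Gamma,\ \|F(x)\|\le\Gamma\}$$
is bounded.

As section 4 shows, this can hold even when the solution set is unbounded.

**Theorem 3.1.** *Let $h$ be commuting and let Assumptions 1 and 2 hold. For every $x^0$, the sequence generated by Algorithm 3.1 converges to a solution of (1.1).*

*Proof.* Put $e^k=f^{k+1}-f^k+t_kF^k$. For any solution $y$, (2.5), (2.2) and (3.1) give
$$\begin{aligned}E(x^{k+1},y)-E(x^k,y)&=E(x^{k+1},x^k)+\langle w^k-w(y),e^k-t_kF^k\rangle\\&\le-\sigma t_kQ_k+\|w^k-w(y)\|\,\|e^k\|.\end{aligned}\tag{3.3}$$
By (3.2),
$$\sum_{j<k}(1+\|w^j\|)\|e^j\|\le\gamma\sum_{j<k}\frac{S_{j+1}-S_j}{1+S_{j+1}}\le\gamma\log(1+S_k).\tag{3.4}$$
Summing (3.3) with $y=x^*$, we obtain
$$E(x^k,x^*)+\sigma S_k\le E(x^0,x^*)+\gamma(1+\|w(x^*)\|)\log(1+S_k).$$
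Since $E(x^k,x^*)\ge0$, this bounds $S_k$ by some $\bar S$, and then bounds $E(x^k,x^*)$.

Next, $f^{k+1}=(1-t_k)f^k+t_k(f^k-F^k)+e^k$ and $\|f^k-F^k\|\le\mu$. Induction gives
$$\|f^k\|\le\max\{\|f^0\|,\mu\}+\gamma\log(1+\bar S).$$
Therefore
$$S_k\le\bar S\quad\text{and}\quad x^k\in L(\Gamma)\qquad\text{for all }k,\tag{3.5}$$
where $\bar S$ and $\Gamma$ depend on $x^0$ but not on the stepsizes. In particular, $\{x^k\}$ is bounded.

If $\|F^k\|\ge\delta>0$ infinitely often, Lemma 3.1 bounds $t_kQ_k$ away from zero on that subsequence. This contradicts $S_k\le\bar S$. Hence $F^k\to0$, and any accumulation point $\bar x$ is a solution.

By (3.3) and (3.4), the increases of the nonnegative sequence $E(x^k,\bar x)$ are summable, so the sequence converges. Its limit is zero, because a subsequence of $\{x^k\}$ tends to $\bar x$. Every accumulation point $x'$ thus satisfies $E(x',\bar x)=0$, and Lemma 2.4 gives $x'=\bar x$. ∎

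**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, let $p',q',h'$ be locally Lipschitz.*

(i) *We have $\inf t_k>0$ and $\sum_k\|F^k\|^2<\infty$. Hence $\min_{j\le k}\|F^j\|=o(k^{-1/2})$.*

(ii) *If $\operatorname{dist}(x,F^{-1}(0))\le c\|F(x)\|$ near the limit $\bar x$, then $x^k\to\bar x$ R-linearly.*

(iii) *For every $x^0$ there is $\bar t>0$ such that Theorem 3.1, (i) and (ii) remain true if the line search is replaced by any constant stepsize $t\in(0,\bar t]$.*

*Proof.* Part (i) follows from (3.5) and Lemma 3.1.

For (ii), let $y$ be a solution nearest to $x^k$, so that $\|y-\bar x\|\le2\|x^k-\bar x\|$. For large $k$ we have $\gamma\|w^j-w(y)\|\le\sigma/2$ for all $j\ge k$. By (3.2), (3.3), Lemma 2.4 and (i),
$$\frac\sigma2\sum_{j\ge k}t_jQ_j\le E(x^k,y)\le c_1\|x^k-y\|^2\le c_2t_kQ_k$$
with constants independent of $k$. The tails of $\sum t_jQ_j$ therefore decrease geometrically. Since $\|x^{k+1}-x^k\|^2=O(t_kQ_k)$, the convergence is R-linear.

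For (iii), observe that (3.5) holds up to index $k$ whenever the preceding steps lie in $(0,1]$ and satisfy both tests. Let $\bar t$ be the number $\tau$ of Lemma 3.1 for $L(\Gamma)$ and $\bar S$. By induction, a constant step $t\le\bar t$ passes both tests at every iteration. The preceding proofs then apply. ∎

The error bound in (ii) holds when $X$ is polyhedral and $p,q$ are affine [19].

## 4. Application

**Boxes.** Let $X=[l,u]$, where $l<u$ and infinite bounds are allowed. For $\varepsilon>0$ and a probability density $\rho$ with finite absolute mean, the Gabriel–Moré smoothing [9] used in [1] is
$$h_i(z_i)=\int\operatorname{mid}(l_i,u_i,z_i-\varepsilon s)\rho(s)\,ds,\qquad h_i'(z_i)=\int_{(z_i-u_i)/\varepsilon}^{(z_i-l_i)/\varepsilon}\rho(s)\,ds.\tag{4.1}$$
Both $h'$ and $\Pi'$ are diagonal, so $h$ is commuting.

When strictness is needed, we take $\rho>0$, and on coordinates with no finite bound we replace (4.1) by
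$$h_i(z_i)=z_i-\tfrac\varepsilon2\arctan(z_i/\varepsilon).\tag{4.2}$$
The CHKS smoothing corresponds to $\rho(s)=2(s^2+4)^{-3/2}$. With this density $h$ is real analytic.

**Symmetric cones.** We call a cone symmetric if it is self-dual for the given inner product and its linear automorphisms act transitively on its interior. It is then the cone of squares of a Euclidean Jordan algebra with this inner product and with identity $\mathbf 1$ [7]. The CHKS smoothing is
$$h(z)=\tfrac12\big(z+(z^2+4\varepsilon^2\mathbf 1)^{1/2}\big).\tag{4.3}$$

Both $h$ and $\Pi$ apply a scalar function to the eigenvalues of $z$. Where that function is $C^1$ near the eigenvalues, the Jacobian acts on each Peirce subspace of $z$ as multiplication by a divided difference of the function [24]. Hence $h'(z)$ and $\Pi'(z)$ commute at every invertible $z$, and so almost everywhere. The same formula gives
$$\delta(z)I\preceq h'(z)\preceq(1-\delta(z))I,\qquad\delta(z)=\frac{c}{1+\|z\|^2},\tag{4.4}$$
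for some $c\in(0,\frac12]$.

**Proposition 4.1.** *Let Assumption 1 hold, let $h$ be commuting, and let (1.1) have a solution $x^*$. Assumption 2 holds in each of the following cases:*

(i) *$\kappa>0$;*

(ii) *$X$ is a box, $h$ is given by (4.1)–(4.2), and the solution set is bounded;*

(iii) *$X$ is a box, $h$ is given by (4.1)–(4.2), $\|q(x)\|\to\infty$ as $\|x\|\to\infty$, and*
$$\int_0^\infty s^2\rho(s)\,ds=\int_{-\infty}^0s^2\rho(s)\,ds=\infty;$$

(iv) *$X$ is a symmetric cone and $h$ is given by (4.3).*

*Proof.* Use Lemma 2.4 with $y=x^*$. Case (i) follows from $E(x,x^*)\ge\kappa\|x-x^*\|^2$. In the other cases we may thus assume that $w$ is a diffeomorphism. For a box, $\Lambda_{x^*}(z)=\sum_i\lambda_i(z_i)$, where $\lambda_i\ge0$ and $\lambda_i'=(1-h_i')a_i+h_i'b_i$.

(ii) The derivative of $\lambda_i-a_ib_i$ is $(1-h_i')(a_i-b_i)$ on $(l_i,u_i)$ and $h_i'(b_i-a_i)$ outside $[l_i,u_i]$. For large $|z_i|$, its product with $z_i$ is nonnegative. So $\lambda_i-a_ib_i$ is bounded below. By (2.2) and (2.6),
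$$E(x,x^*)=\langle F(x),w(x)-w(x^*)\rangle-\|F(x)\|^2+\sum_i(\lambda_i-a_ib_i).$$
Hence $\langle F,w\rangle$ is bounded above on $L(\Gamma)$.

The mapping $F\circ w^{-1}$ is continuous and monotone, hence maximal monotone. A maximal monotone mapping with a nonempty bounded zero set has $0$ in the interior of its range [20, Corollary 12.38]. Thus, for some $\delta>0$, each vector $v=\pm\delta e_i$ equals $F(y_v)$ for some $y_v$, where the $e_i$ are the coordinate vectors. By (2.2),
$$\langle v,w(x)\rangle\le\langle F(x),w(x)\rangle-\langle F(x)-v,w(y_v)\rangle .$$
So $w(x)$, and hence $x$, is bounded on $L(\Gamma)$.

(iii) Suppose $u_i=+\infty$. For large $z_i$ we have $\lambda_i'(z_i)\ge(1-h_i'(z_i))(z_i-q_i(x^*))$. The integral of the right side diverges, by the moment condition if $l_i$ is finite and by (4.2) otherwise. Thus $\lambda_i(z_i)\to\infty$ as $z_i\to+\infty$. The case $l_i=-\infty$ is symmetric. It follows that $\Pi(z(x))$ is bounded on $L(\Gamma)$. Then $q=F+\Pi(z)$ is bounded there, and so is $x$.

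(iv) By (4.4), the right side of (2.7) is at least $\delta(z)\|z-z(x^*)\|^2$. Integration along rays shows that $\Lambda_{x^*}(z)\to\infty$ as $\|z\|\to\infty$. So $z(x)$ is bounded on $L(\Gamma)$. Since $\|\Delta w\|^2=\|\Delta z\|^2+4\langle\Delta q,\Delta p\rangle$, so is $w(x)$. ∎

The CHKS density satisfies the moment condition in (iii). We obtain the following.

**Corollary 4.1.** *Let $X$ be a box or a symmetric cone, let $q(x)=x$, and let $p$ be monotone and $C^1$ on $\mathbb R^n$. Use the CHKS smoothing with any fixed $\varepsilon>0$, with (4.2) on unconstrained coordinates of a box. If a solution exists, Algorithm 3.1 converges to a solution from every starting point.*

On boxes, the local rate of [1] can be added by a standard safeguard. Let $\partial_CF=\partial F_1\times\dots\times\partial F_n$. At the start of iteration $k$, choose a Gabriel–Moré matrix $V_k=f_x(x^k,\varepsilon_k)$ with $\operatorname{dist}(V_k,\partial_CF(x^k))\le\|F^k\|$, which is possible by [1, section 2]. If $V_k$ is nonsingular, form $\hat x=x^k-V_k^{-1}F^k$. Accept $x^{k+1}=\hat x$, with $S_{k+1}=S_k$, if
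$$\|F(\hat x)\|\le\tfrac12\|F^k\|,\qquad r_k:=|H(\hat x)-H(x^k)|+\|f(\hat x)-f^k\|\le(j+1)^{-2},$$
where $j$ counts earlier acceptances. Otherwise take the step of Algorithm 3.1.

**Corollary 4.2.** *For a box, Theorem 3.1 holds for this modified algorithm. If all matrices in $\partial_CF(\bar x)$ are nonsingular at the limit $\bar x$, the convergence is superlinear. It is quadratic if, in addition, $p'$ and $q'$ are locally Lipschitz.*

*Proof.* Accepted steps change $f$ and each $E(\cdot,y)$ by summable amounts, so (3.5) persists. If there are infinitely many ordinary steps, then $F^k\to0$ along them as before. Otherwise $F^k\to0$ geometrically. In both cases some accumulation point is a solution, and the last paragraph of the proof of Theorem 3.1 applies.

Under the nonsingularity condition, the estimates (3.24)–(3.27) of [1] give $\|\hat x-\bar x\|=o(\|x^k-\bar x\|)$ and $\|F(\hat x)\|=o(\|F^k\|)$. In the Lipschitz case the first estimate is quadratic. Since $f'(\bar x)$ is nonsingular, $r_k$ is within constant factors of $\|x^k-\bar x\|$. Acceptance occurs infinitely often, since otherwise $j$ would be eventually constant while $r_k\to0$. After an acceptance at a large index, $r_{k+1}\le r_k/4\le(j+2)^{-2}$. Hence all later trials are accepted. ∎

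The next example shows that the decay exponent $2$ of the CHKS tail cannot be increased in Proposition 4.1(iii). It covers the Gaussian and logistic densities.

**Proposition 4.2.** *Let $\rho>0$ satisfy $\int_s^\infty\rho=O(s^{-2-2\alpha})$ for some $\alpha>0$, and fix $\varepsilon>0$. There is a solvable monotone problem on $\mathbb R^2_+$, with $q(x)=x$ and $p'$ locally Lipschitz, on which (1.2) with $\varepsilon_k=\varepsilon$ is unbounded from an open set of starting points, for all stepsizes $t_k\in(0,1]$ with $\sum t_k=\infty$.*

*Proof.* Write $y=x_2-1$ and let $p=\nabla\phi$, where
$$\phi(x)=\frac m2y^2+\int_0^1(y-sx_1)_+^3\,s^{\alpha-1}\,ds,\qquad m>0.$$
This function is convex and is minimized at $(0,1)$. For $0<y\le x_1$ the integral equals $G=c\,y^{3+\alpha}x_1^{-\alpha}$ with $c>0$. Thus $p_1=-\alpha G/x_1$ and $p_2=my+(3+\alpha)G/y$.

Put $N=x_1^\alpha y^{3+\alpha}$ and $\Omega=\{x:\ x_1>0,\ 0<y<\delta,\ N>1/\delta\}$. For small $\delta$ we have on $\Omega$
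$$z_1\ge x_1\ge1,\qquad z_2=1+O(\delta),\qquad F=p.$$
Write $d=(x_1\xi,y\eta)$ and $D_i=h_i'(z_i)$. Divide the two Newton equations by $p_1$ and $y$. Since $(1-D_1)x_1/|p_1|=O(1/N)$ and $G/y^2=O(y)$, their coefficients converge uniformly on $\Omega$, as $\delta\to0$, to those of
$$-(1+\alpha)\xi+(3+\alpha)\eta=-1,\qquad(1-\theta+\theta m)\eta=-m,$$
where $\theta=h_2'(1)\in(0,1)$.

Let $\eta_0=m/(1-\theta+\theta m)$. Choose $m$ so small that $16(1+\alpha)(3+\alpha)\eta_0\le\alpha$. For small $\delta$ we then have $\frac1{2(1+\alpha)}\le\xi\le1$ and $-2\eta_0\le\eta<0$ on $\Omega$. A step $t\in(0,1]$ changes $\log N$ by
$$\alpha\log(1+t\xi)+(3+\alpha)\log(1+t\eta)\ge t\Big(\frac{\alpha}{4(1+\alpha)}-4(3+\alpha)\eta_0\Big)\ge0.$$
So $\Omega$ is invariant, and $x_1^{k+1}\ge\big(1+\frac{t_k}{2(1+\alpha)}\big)x_1^k$. ∎

## 5. Necessity of the commutation property

In this section $q(x)=x$ and $h$ is a strict smoothing, not assumed to be commuting. Put
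$$\Phi_t(x)=x-tf'(x)^{-1}F(x).$$
For strongly monotone $p$, this map is well defined by Lemma 2.1. Its only fixed point is the solution $x^*$.

**Definition 5.1.** The smoothing $h$ is *stable* if, for every strongly monotone affine $p$, there is $t>0$ such that $x^*$ is a Lyapunov stable fixed point of $\Phi_t$.

Suppose that $F$ is differentiable at a solution $x^*$ and that
$$J=f'(x^*)^{-1}F'(x^*)$$
has an eigenvalue with negative real part. Then $x^*$ is unstable for every $t>0$, because $\Phi_t'(x^*)=I-tJ$ has an eigenvalue outside the closed unit disc.

Differentiability at $x^*$ suffices for this conclusion. Split $x-x^*=v_++v_0$ according to the eigenvalues outside and inside the closed disc. In adapted norms, and near $x^*$, the map $\Phi_t$ preserves the cone $\|v_0\|\le\|v_+\|$ and multiplies $\|v_+\|$ there by at least a fixed factor greater than one.

**Theorem 5.1.** *A strict commuting smoothing with locally Lipschitz Jacobian is stable. Conversely, if a strict smoothing $h$ is stable, then for every $z$ and every $P\in\partial_B\Pi(z)$,*
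$$\langle v_1,h'(z)v_0\rangle=0\qquad\text{whenever }Pv_1=v_1,\ Pv_0=0.\tag{5.1}$$
*In particular, on a polyhedron every stable strict smoothing is commuting.*

*Proof.* For the first assertion, apply Lemma 3.1 and (3.3) to a single step with $S_k=0$. For small $t$ and all $x$ near $x^*$, they give $E(\Phi_t(x),x^*)\le E(x,x^*)$. Since $E(x,x^*)\ge\kappa\|x-x^*\|^2$, the point $x^*$ is stable.

Now let (5.1) fail at $(z,P)$, and put $D=h'(z)$. We first find a matrix $T$ with $\|T\|<1$ such that
$$J(P,D)=\big(I-(2D-I)T\big)^{-1}\big(I-(2P-I)T\big)$$
has an eigenvalue with negative real part.

Let $W=\ker(I-P)\oplus\ker P$. On $W$, the matrix $2P-I$ is $R=\operatorname{diag}(I,-I)$. If $D_W$ is the compression of $D$ to $W$, then
$$A:=\tfrac12\big(I-(2D_W-I)R\big)=\begin{pmatrix}I-D_{11}&D_{12}\\-D_{12}^T&D_{22}\end{pmatrix}.$$
Its symmetric part $A_s$ is positive definite. Its skew part $A_a$ is nonzero because (5.1) fails. Hence $A_av=i\omega A_sv$ for some complex $v\ne0$ and real $\omega\ne0$. Set
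$$Z=\tfrac12\omega^2A_s-A_a.$$
Then $Z+Z^T\succ0$. The matrix $A^{-1}Z$ has the eigenvalue $(\frac12\omega^2-i\omega)/(1+i\omega)$, whose real part is $-\omega^2/(2+2\omega^2)$.

Define $T=R(I-2\delta Z)$ on $W$ and $T=0$ on $W^\perp$. For small $\delta>0$ we have $\|T\|<1$. Both factors of $J(P,D)$ leave $W^\perp$ invariant, and the diagonal block of $J(P,D)$ belonging to $W$ is $\delta(A+O(\delta))^{-1}Z$. So for small $\delta$ it has an eigenvalue with negative real part.

By continuity, the same is true of $J(\Pi'(\bar z),h'(\bar z))$ at some point $\bar z$ of differentiability of $\Pi$. Put
$$x^*=\Pi(\bar z),\qquad M=(I-T)(I+T)^{-1},\qquad p(x)=M(x-x^*)+x^*-\bar z.$$
Then $z(x^*)=\bar z$ and $F(x^*)=0$. Since $I+M$ is nonsingular and $I-M=T(I+M)$,
$$4\langle d,Md\rangle=\|(I+M)d\|^2-\|T(I+M)d\|^2>0\qquad(d\ne0).$$
Thus $p$ is strongly monotone. Finally,
$$f'(x^*)^{-1}F'(x^*)=(I+M)^{-1}J(\Pi'(\bar z),h'(\bar z))(I+M).$$
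Hence $x^*$ is unstable for every $t>0$, and $h$ is not stable.

For a polyhedron, $\Pi'(z)$ is almost everywhere an orthogonal projector. For such $P$, (5.1) says that $h'(z)$ commutes with $P$. ∎

On a polyhedron with interior and a vertex, Gaussian convolution and logarithmic barrier smoothing are both strict and real analytic. The next theorem applies to them.

**Theorem 5.2.** *A polyhedron $X$ with nonempty interior has a stable, strict, real analytic smoothing if and only if it is a box in some orthonormal basis.*

*If $X$ is not such a box, then for every strict real analytic smoothing there is a strongly monotone affine $p$ with the following property. For all but finitely many $t>0$, the iteration $x^{k+1}=\Phi_t(x^k)$ fails to converge for almost every $x^0$.*

*Proof.* On a box, use (4.1)–(4.2) with the CHKS density and apply Theorem 5.1.

Conversely, let $h$ be stable, strict and analytic. By Theorem 5.1 it is commuting. Let $v$ be the outer unit normal of a facet. On a nonempty open set $\Pi'=I-vv^T$, so by analyticity $h'(z)$ commutes with $vv^T$ for every $z$. Thus $h'(z)v=\lambda_v(z)v$. The left side is the gradient of $\langle v,h(z)\rangle$. Therefore this function, and with it $\lambda_v$, depends only on $\langle v,z\rangle$.

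Suppose that two facet normals $v,v'$ are neither parallel nor orthogonal. Symmetry of $h'$ and $\langle v,v'\rangle\ne0$ give $\lambda_v=\lambda_{v'}$. This function is invariant under translations in both $v^\perp$ and $v'^\perp$, so it is a constant in $(0,1)$. Then $\langle v,h(sv)\rangle\to\infty$ as $s\to\infty$, while $\langle v,\Pi(sv)\rangle$ is bounded above. This contradicts $\mu<\infty$. Hence the facet normals are pairwise parallel or orthogonal, and $X$ is a box in an orthonormal basis.

If $X$ is not such a box, this argument shows that $h$ is not commuting. We may then take $\bar z$ in the proof of Theorem 5.1 in the interior of a region on which $\Pi$ is affine. For the resulting $p$, the map $\Phi_t$ is analytic on finitely many open polyhedra whose union has full measure and contains $x^*$.

Choose one point in each of these polyhedra, including $x^*$. At each chosen point, $\det\Phi_t'$ is a polynomial in $t$ that equals $1$ at $t=0$. Exclude the finitely many roots. For the remaining $t$, the map $\Phi_t$ is a local diffeomorphism at $x^*$ and almost everywhere. So preimages of null sets are null.

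We conclude as in [13]. By the centre-stable manifold theorem [22, Theorem III.7], the points whose forward orbits stay in a small neighbourhood of $x^*$ lie in a $C^1$ submanifold of dimension less than $n$. A convergent orbit converges to $x^*$ and hence meets this submanifold. Its starting point therefore lies in a countable union of null sets. ∎

We turn to proper cones $K$, that is, closed convex pointed cones with interior. A *logarithmically homogeneous barrier* here means a $C^3$ function $B$ on $\operatorname{int}K$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies $B(sx)=B(x)-\nu\log s$ with $\nu>0$. Its *barrier smoothing* [3] is
$$h=(I+\varepsilon^2\nabla B)^{-1}.$$
This mapping is $C^2$, and $h'=(I+\varepsilon^2\nabla^2B(h))^{-1}$.

Let $K^*$ be the dual cone. The standard relations $-\nabla B(x)\in\operatorname{int}K^*$ and $\langle x,\nabla B(x)\rangle=-\nu$ [15] give
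$$h(z)\in\operatorname{int}K,\qquad h(z)-z\in\operatorname{int}K^*,\qquad\langle h(z),h(z)-z\rangle=\varepsilon^2\nu.\tag{5.2}$$
Consequently $\|h-\Pi\|^2=\langle h-\Pi,(h-z)-(\Pi-z)\rangle\le\varepsilon^2\nu$. So $h$ is a strict smoothing.

**Theorem 5.3.** *A proper cone has a stable barrier smoothing if and only if it is symmetric.*

*Proof.* On a symmetric cone, (4.3) is the smoothing of the barrier $B(x)=-\langle\mathbf 1,\log x\rangle$. It is commuting, hence stable. Conversely, let $h$ be a stable barrier smoothing for $K$.

*Step 1: consequences of (5.1).* Let $\Pi$ be differentiable at $z$, and write $P=\Pi'(z)$, $\xi=\Pi(z)$, $\eta=z-\xi$. Since $\Pi(s\xi+\tau\eta)=s\xi$ for $s,\tau>0$, we have $P\xi=\xi$ and $P\eta=0$.

The map $\psi_\tau=\Pi+\tau(I-\Pi)$ has the Lipschitz inverse $\psi_{1/\tau}$ and satisfies $\Pi\circ\psi_\tau=\Pi$. Its derivative at $z$ is nonsingular. By the chain rule and positive homogeneity, $\Pi$ is differentiable at $s\xi+\tau\eta$, with
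$$\Pi'(s\xi+\tau\eta)=sP\big(sP+\tau(I-P)\big)^{-1}.$$
Letting $\tau\downarrow0$ shows that the orthogonal projector onto $(\ker P)^\perp$ belongs to $\partial_B\Pi(s\xi)$. Letting $s\downarrow0$ shows that the projector onto $\ker(I-P)$ belongs to $\partial_B\Pi(\tau\eta)$. By (5.1),
$$h'(s\xi)\eta\in\ker P,\qquad h'(\tau\eta)\xi\in\ker(I-P)\qquad(s,\tau>0).$$
Taking limits and derivatives at zero, we get $h'(0)\eta\in\ker P$ and $h''(0)[\xi,\eta]\in\ker P\cap\ker(I-P)$. Hence
$$\langle\xi,h'(0)\eta\rangle=0,\qquad h''(0)[\xi,\eta]=0.\tag{5.3}$$
Points of differentiability are dense. By continuity and Moreau's decomposition, (5.3) holds for all orthogonal pairs $\xi\in K$, $\eta\in-K^*$.

*Step 2: automorphisms of $K$.* A matrix $L$ is called Lyapunov-like [10] if $\langle L\xi,\eta\rangle=0$ for all such pairs. By the theorem of Schneider and Vidyasagar [21], applied to $\pm L$, such a matrix satisfies $\exp(sL)K=K$ for every real $s$.

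Put $g(z)=2h(z)-z$, and define
$$e=g(0),\qquad A=g'(0),\qquad L_v=g''(0)[v,\cdot\,]\quad(v\in\mathbb R^n).$$
By (5.2), $e\in\operatorname{int}K\cap\operatorname{int}K^*$. Since $g'$ is symmetric, the trilinear form $\langle g''(0)[\cdot,\cdot],\cdot\rangle$ is fully symmetric. So (5.3) shows that $A$ and all $L_v$ are symmetric Lyapunov-like matrices.

Also by (5.2), $\|g(z)\|^2=\|z\|^2+4\varepsilon^2\nu$. Differentiation gives $g'(z)g(z)=z$, and therefore
$$Ae=0,\qquad L_ve+A^2v=v.$$
The automorphisms $\exp(sA)$ fix $e$, so they preserve $(K-e)\cap(e-K)$. This set is a bounded neighbourhood of the origin, so the matrices $\exp(sA)$ are uniformly bounded. As $A$ is symmetric, $A=0$. We conclude that $L_ve=v$ for every $v$.

*Step 3: transitivity and self-duality.* Let $\mathcal G$ be the group generated by the matrices $\exp(L_v)$. These generators are symmetric, so $\mathcal G$ preserves both $K$ and $K^*$. The map $v\mapsto\exp(L_v)e$ has derivative $I$ at zero. Hence the orbit $\mathcal Ge$ contains a neighbourhood of $e$.

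The Thompson metric
$$d(x,y)=\inf\{\log\lambda:\ \lambda x-y\in K,\ \lambda y-x\in K\}$$
is $\mathcal G$-invariant and induces the usual topology on $\operatorname{int}K$. So the orbit contains a ball of one fixed radius around each of its points. It is therefore open and closed in $\operatorname{int}K$, and $\mathcal Ge=\operatorname{int}K$.

The same argument for $K^*$ gives $\mathcal Ge=\operatorname{int}K^*$. Thus $K$ is homogeneous and self-dual. ∎

## 6. Final remarks

Monotonicity cannot be replaced by the uniform $P$-property used in [1]. Let $X=\mathbb R^3_+$, $q(x)=x$ and
$$p(x)=(I+mC)x+(1,1,1)^T,$$
where $C$ is a cyclic permutation matrix and $m>0$. The principal minors of $I+mC$ are $1$ and $1+m^3$, so $p$ is a uniform $P$-function. Use (4.1) with $\rho>0$ and put $\theta=h_i'(-1)>0$. At the solution $x^*=0$ we have $J=(I+\theta mC)^{-1}$. If $m>2/\theta$, this matrix has eigenvalues with negative real part, and $x^*$ is unstable for every constant stepsize. On this class no single value of $\varepsilon$ can replace the decreasing sequence of [1].

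The converse results have restrictions. Theorem 5.2 concerns analytic smoothings, and Theorem 5.3 concerns barrier smoothings. We have not determined which other polyhedra or cones have a commuting smoothing outside these two classes. For general curved sets there is also a gap between the sufficient condition of Definition 2.1 and the necessary condition (5.1), which involves only the eigenvalues $0$ and $1$ of $P$.
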